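\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tY}{\tilde Y}
\newcommand{\Id}{\mathrm{Id}}

\title{Polynomial-Time Aggregation under Arbitrary Censorship:\\ Algorithms and Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of combining $p$ given predictors of the conditional distribution of a duration $Y$, using $n$ right-censored observations. Existing guarantees for this task need either an accurate model of the censorship or predictors whose hazard rates are accurate. The second requirement excludes the step functions returned by most survival learners. We show that both can be removed, in polynomial time. Our algorithms make one pass over the data. In place of inverse probability of censoring weights, they use weights built from the learner's own uncertainty, which satisfy a deterministic inequality for every possible censoring time. The excess Brier risk is at most a dimension-free multiple of the approximation error, measured uniformly in time, plus a remainder of order $\sqrt{\log(p)/n}$ for convex aggregation and $p\log(n)/n$ for linear aggregation. Up to logarithmic factors, these are the optimal rates for uncensored data. The results also cover kernel classes, competing risks, and covariates and censoring times chosen adaptively. Lower bounds show that the approximation factor and the linear aggregation rate have the right dependence on the probability of remaining at risk.
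\end{abstract}

\section{Introduction}\label{sec:intro}

Aggregation is one of the basic problems of statistical learning. One is given predictors $f_1,\ldots,f_p$ of an output variable from an input $X$, and $n$ observations. The goal is to predict nearly as well as the best combination
\[
f_\theta=\sum_{j=1}^p\theta_jf_j,
\]
where $\theta$ ranges over the simplex (\emph{convex aggregation}) or over $\R^p$ (\emph{linear aggregation}). For the quadratic risk, the optimal rates are, up to logarithmic factors, $\min\{p/n,\sqrt{\log(p)/n}\}$ and $p/n$ respectively, and efficient procedures attain them \citep{Nem00,Tsy03}. Under the name of \emph{super learning} \citep{LPH07}, aggregation is a standard way of combining fitted models in biostatistics.

In that field the output is often a duration $Y$, and the $f_j$ are conditional distribution functions produced by Cox regression, survival forests or neural networks. The duration is then typically \emph{right censored} at a time $C$ that depends on $X$: only $\min\{Y,C\}$ and the indicator of $\{Y\le C\}$ are recorded. The usual remedy is to divide each observed loss by the conditional probability of escaping censorship. This is circular. The law of $C$ given $X$ may be more complex than that of $Y$, and it must itself be learned from censored data. The circularity is discussed by \citet{Han21} and \citet{MG24}, and it leaves the following question, which to our knowledge has remained open.
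\begin{quote}
Can arbitrary survival curves be aggregated in polynomial time, at the rates of the uncensored problem, when the censorship can be neither modelled nor estimated?
\end{quote}
The computational requirement matters. A method that selects from a finite list could be run on a net of the coefficient set, but such nets have size exponential in $p$ for linear aggregation. For convex aggregation with many predictors, the usual net has about $p^{\sqrt{n/\log p}}$ elements.

This article answers the question positively, with the approximation error measured uniformly in time and multiplied by a dimension-free constant. We keep the idea of reweighting each observation by a function of time computed from other observations, but the weights no longer estimate anything. The learner computes, under its current belief, the covariance between the prediction at the horizon of interest and the prediction at each earlier time. In the basic case the weight is the largest nondecreasing minorant of the positive part of this covariance, suitably normalized. This choice makes a certain potential monotone whatever the censoring time turns out to be. The resulting losses are indefinite quadratic functions of $\theta$. Only two moments of the belief are ever used, however, and this is what makes the algorithms efficient.

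Section \ref{sec:prel} describes the framework, reviews earlier work and constructs the weights. The algorithms and their guarantees are given in Section \ref{sec:main}, and lower bounds in Section \ref{sec:lower}. Section \ref{sec:conc} lists what remains open. All proofs are in the Appendix.

\section{Background - Preliminaries}\label{sec:prel}

We first set up the learning problem and then state the deterministic result on which the analysis rests. We write $\ind\{\mathcal E\}$ for the indicator of an event, $a\wedge a'$ for a minimum, and $f(t-)$ for a left limit.

\subsection{The Statistical Framework}

A subject has a covariate $X$ in an arbitrary measurable space, a duration $Y>0$ and a censoring time $C\ge0$. The subject also has a prediction horizon $U\in(0,\infty)$ and a mark $V\in[0,1]$, which is revealed when the event is seen. We observe
\[
X,\qquad U,\qquad \tY=Y\wedge C,\qquad \delta=\ind\{Y\le C\},\qquad \delta V .
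\]
Put $T=\tY\wedge U$ and $I=\ind\{\tY\ge U\}$. With the convention $V^0=1$, define
\[
F^{(k)}(t\mid x)=\E\big[V^k\,\ind\{Y\le t\}\mid X=x\big],\qquad k\in\{0,1\}.
\]
The target is $F^{(1)}(U\mid X)$, which minimizes the \emph{Brier risk}
\[
R(h)=\E\big[(V\ind\{Y\le U\}-h(U\mid X))^2\big].
\]
The minimum is denoted by $R^\star$. The learner can draw $U$ from any chosen distribution, in which case $R$ is the integrated Brier risk. If $V$ indicates one of several causes of failure, then $F^{(1)}$ is a cumulative incidence function.

A \emph{curve} is a c\`adl\`ag map $f=(f^{(0)},f^{(1)}):\R_+\to\R^2$ with $f(0)=0$, and $|f(t)|$ is the maximum norm. A \emph{predictor} is a bounded measurable family of curves $f(\cdot\mid x)$. We speak of the \emph{plain case} when $V=1$ and all curves have equal components. This is ordinary survival analysis, and the superscripts can then be dropped.

The risk bounds use two standard hypotheses.

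\begin{assumption}\label{as:ind}
{\sc (Conditional independence)} The subjects are i.i.d., and $(Y,V)$ is independent of $(C,U)$ given $X$.
\end{assumption}

\begin{assumption}\label{as:risk}
{\sc (Positivity)} For some $b>0$, $\Pp\{\tY\ge U\mid X,U\}\ge b$ almost surely.
\end{assumption}

No density, smoothness or complexity condition is imposed on any distribution. The approximation error of a predictor is
\[
d^2(f)=\E\Big[\sup_{t\le U}|f(t\mid X)-F(t\mid X)|^2\Big].
\]

\noindent{\bf Sequential formulation.} The main theorems need neither assumption. Let the subjects $i=1,\ldots,n$ have any joint law. Let $\mathcal G_i$ be the $\sigma$-field generated by the first $i-1$ subjects and by $(X_i,U_i,C_i)$. Using a regular conditional distribution, define the curve
\[
F_i^{(k)}(t)=\E\big[V_i^k\,\ind\{Y_i\le t\}\mid\mathcal G_i\big].
\]
Under Assumption \ref{as:ind}, $F_i=F(\cdot\mid X_i)$. An algorithm builds a real-valued forecast $\hat F_i$ from the first $i-1$ observations. Its cumulative error, and the cumulative approximation error of a predictor $f$, are
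\[
\mathcal L_n=\sum_{i=1}^nI_i\big(\hat F_i(U_i\mid X_i)-F_i^{(1)}(U_i)\big)^2,
\qquad
\mathcal A_n(f)=\sum_{i=1}^n\varepsilon_i(f)^2,
\]
where $\varepsilon_i(f)=\sup_{t\le T_i}|f(t\mid X_i)-F_i(t)|$. In particular, covariates, horizons and censoring times may be chosen by an adversary who sees the past.

\medskip
\noindent{\bf Model of computation.} The statistical results hold for all curves. When counting arithmetic operations, we suppose that the given curves of each subject are step functions on a common grid of at most $J$ times. The grid may depend on the subject. The number $J$ does not enter the risk bounds.

\medskip
\noindent{\bf Related work.} Inverse probability of censoring weighting (IPCW; \citealp{RR92}) underlies the censored Brier score \citep{Graf99,GS06} and cross-validation with censored data \citep{LD03}. \citet{ACP19} prove nonasymptotic bounds for empirical risk minimization with leave-one-out Kaplan--Meier weights. Their bounds require H\"older smoothness in $x$ of functions that involve the censorship, and contain bandwidth terms that depend on the dimension of $X$. The proper scoring rules of \citet{Jon26} also pass through the censoring mechanism.

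\citet{Han21} and \citet{Wes24} alternate between models for the duration and for the censorship. \citet{MG24} observe that no general guarantee seems to be known for this procedure, and that it has not been extended to competing risks. Their own oracle inequality concerns selection from a finite library. It bounds the error on the joint law of the observations, and their consistency result assumes that the library contains a consistent learner of the censorship.

The censored likelihood needs no censoring model \citep{Rin22,Yan23}, and neither does least squares for hazard rates \citep{Aal89}. Both lead to efficient estimators with oracle inequalities \citep{GG12,Lem12}. The approximation error is then measured on the hazard rate, which $d(f)$ does not control: a step function can be uniformly close to $F$ and have no hazard rate at all. We know of no earlier polynomial-time method whose guarantee depends on the dictionary only through the accuracy of its curves and is free of a censoring model.

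Several of our tools are classical. Choosing an action so that a potential is monotone for every outcome is the principle of approachability \citep{Bla56} and of defensive forecasting \citep{VTS05}. We use exponential weights \citep{CL06} and the log-determinant analysis of online regression \citep{Vov01,AW01}. Lifting to second moments appears, for instance, in \citet{ZL22}. Proposition \ref{prop:weights} is in the spirit of pathwise martingale inequalities \citep{BS15}. That a learned object can stand in for a propensity score without approximating it is a theme of \citet{Kim22}.

\subsection{Preliminary Results}\label{subsec:prel}

Consider one subject. For $0<s\le t\le U$ and $k\in\{0,1\}$, define the \emph{window residual} of a curve $f$ by
\begin{equation}\label{eq:window}
\rho^{(k)}_{s,t}(f)=\ind\{\tY\ge s\}\Big[f^{(k)}(\tY\wedge t)-f^{(k)}(s-)-\delta V^k\,\ind\{\tY\le t\}\big(1-f^{(0)}(\tY-)\big)\Big].
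\end{equation}
This is a weighted form of the usual martingale residual \citep{ABGK93}. It is observable and affine in $f$.

\begin{lemma}\label{lem:center}
For subject $i$ and any $\mathcal G_i$-measurable $(s,t,k)$, we have $\E[\rho^{(k)}_{s,t}(F_i)\mid\mathcal G_i]=0$.
\end{lemma}

In the plain case, let $w$ be nondecreasing and right-continuous, with $w(0)=0$ and $w(U)=1$. Mixing the windows $[s,U]$ according to $dw(s)$ gives, for $f$ of bounded variation,
\begin{equation}\label{eq:plain}
r(f)=\int_{(0,T]}w\,df-\delta\,\ind\{\tY\le U\}\,w(\tY)\big(1-f(\tY-)\big).
\end{equation}
For a fixed horizon, IPCW corresponds to $w(t)=G(U)/G(t)$ with $G(t)=\Pp\{C\ge t\mid X\}$. We use instead
\begin{equation}\label{eq:w}
w(t)=\inf_{t\le s\le U}\frac{\max\{\kappa(s),0\}}{\kappa(U)},
\end{equation}
where $\kappa$ is a curve supplied by the learner and $\kappa(U)>0$. The next result states what this choice achieves, and extends it to marks. From now on,
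\[
H=3\ \text{ in the plain case},\qquad H=384\ \text{ in general}.
\]
The \emph{mass} of a signed mixture is the total variation of its mixing measure.

\begin{proposition}\label{prop:weights}
{\sc (Weights valid for every censoring time)} Let $\kappa$ be a curve and put $v=\kappa^{(1)}(U)$. There is a signed mixture $r$ of window residuals, whose mixing measure depends only on $(\kappa,U)$ and has mass at most $H$, and there is a number $\omega=\omega(\kappa,U,\tY)$, with the following properties. Write $r(f)=L(f)-y$ with $L$ linear. Then, for every value of $(\tY,\delta,V)$:
\begin{itemize}
\item[(i)] $I\le\omega\le1$.
\item[(ii)] $L$ is a signed mixture, of mass at most $H\omega$, of the evaluations $f\mapsto f^{(k)}(t)$ and $f\mapsto f^{(k)}(t-)$ with $0<t\le T$ and $k\in\{0,1\}$. Moreover, $|y|\le H\omega/3$.
\item[(iii)] $L(\kappa)-\frac14\omega^2v\ge\frac14\omega^2|v|$.
\end{itemize}
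If $\kappa$ is a step function on $J$ times, then $r$ is a combination of $O(J)$ windows. They can be found in $O(J)$ operations in the plain case and in $O(J^2)$ operations in general.
\end{proposition}

By (ii), a uniformly small error in a curve has a small effect on its residual, however fast the error oscillates. By (iii), the residual responds with a known sign in the direction $\kappa$, wherever observation stops.

\section{Generalization Bounds for Censoring-Free Aggregates}\label{sec:main}

In round $i$, the learner sees $(X_i,U_i)$ and chooses a number $m_i$ and a curve $\kappa_i$. Proposition \ref{prop:weights} then provides $r_i$ and $\omega_i$. For a predictor $f$, write $r_i(f)$ for $r_i(f(\cdot\mid X_i))$, and set
\begin{equation}\label{eq:q}
D_i(f)=f^{(1)}(U_i\mid X_i)-m_i,\qquad
q_i(f)=D_i(f)\,r_i(f)-\tfrac14\omega_i^2D_i(f)^2 .
\end{equation}
If $f$ is accurate, its residual is nearly centred. Thus $q_i(f)$ is negative on average unless $m_i$ is close to the prediction of $f$. The next result makes this precise.

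\begin{proposition}\label{prop:decomp}
{\sc (Error decomposition)} Suppose that $m_i$ and $\kappa_i$ are $\mathcal G_i$-measurable and that $m_i$ is bounded. For every predictor $f$,
\[
I_i\big(m_i-F_i^{(1)}(U_i)\big)^2\le21H^2\varepsilon_i(f)^2-10\,q_i(f)+10\,\xi_i(f),
\]
where $\xi_i(f)=D_i(f)\,r_i(F_i)$ satisfies $\E[\xi_i(f)\mid\mathcal G_i]=0$.
\end{proposition}

It therefore suffices to keep $\sum_iq_i(f)$ from becoming very negative, for all $f$ in the class at once. Both algorithms below take for $\kappa_i$ a covariance under their current belief. Property (iii) then says that the average of $q_i$ under this belief is nonnegative for every outcome.

\medskip
\noindent{\bf Convex aggregation.} Let $f_1,\ldots,f_p$, with $p\ge2$, be predictors whose components lie in $[0,1]$. Algorithm 1 maintains a probability distribution $\Pi_i$ on \emph{pairs} of indices. It starts from the uniform distribution and uses $\eta=\frac4{3H}\sqrt{\log(p)/n}$. Round $i$ is as follows.
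\begin{enumerate}
\item Let $\theta_i$ be the first marginal of $\Pi_i$, and forecast $\hat F_i=f^{(1)}_{\theta_i}$.
\item Given $(X_i,U_i)$, put $m_i=\hat F_i(U_i\mid X_i)$ and $\kappa_i=\sum_{j,l}\Pi_i(j,l)\,D_i(f_j)\,f_l(\cdot\mid X_i)$.
\item Given the outcome, set $\Pi_{i+1}(j,l)\propto\Pi_i(j,l)\exp(-\eta\,q_i(j,l))$, where
\[
q_i(j,l)=\tfrac12\big\{D_i(f_j)r_i(f_l)+D_i(f_l)r_i(f_j)\big\}-\tfrac14\omega_i^2D_i(f_j)D_i(f_l).
\]
\end{enumerate}

\begin{theorem}\label{thm:convex}
For any joint law of the subjects and any $\theta$ in the simplex, Algorithm 1 satisfies
\[
\E[\mathcal L_n]\le21H^2\,\E[\mathcal A_n(f_\theta)]+30H\sqrt{n\log p}.
\]
It uses $O(p^2+pJ+J^2)$ operations per subject.
\end{theorem}

\noindent{\bf Linear and kernel aggregation.} Let $\mathcal H$ be a separable Hilbert space. Let the features $\phi^{(k)}(t\mid x)\in\mathcal H$ be measurable, bounded, c\`adl\`ag in $t$ and zero at $t=0$. Put
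\[
f_\theta^{(k)}(t\mid x)=\langle\theta,\phi^{(k)}(t\mid x)\rangle,\qquad\theta\in\mathcal H .
\]
Linear aggregation is the case $\phi^{(k)}=(f_1^{(k)},\ldots,f_p^{(k)})\in\R^p$. Complexity is measured by
\[
\Gamma_n(\lambda)=\sup_\pi\ \log\det\Big(\Id+\frac n\lambda\int a\otimes a\ \pi(da)\Big),
\]
where $\pi$ ranges over probability measures on the closure of the set of feature vectors.

Algorithm 2 maintains a quadratic function $Q_i$ on $\mathcal H$, with minimizer $\theta_i$ and Hessian $A_i$. It starts from $Q_1(\theta)=\lambda\|\theta\|^2/2$, where $\lambda>0$, and uses $\eta=1/(13H^2)$. Round $i$ is as follows.
\begin{enumerate}
\item Forecast $\hat F_i=f^{(1)}_{\theta_i}$, clipped to $[0,1]$.
\item Given $(X_i,U_i)$, call the round \emph{regular} if every vector $a=\phi^{(k)}(t\mid X_i)$, with $t\le U_i$ and $k\in\{0,1\}$, satisfies
\begin{equation}\label{eq:regular}
\langle\theta_i,a\rangle^2+\langle a,A_i^{-1}a\rangle\le4 .
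\end{equation}
\item In a regular round, put $\varphi_i=\phi^{(1)}(U_i\mid X_i)$, $m_i=\langle\theta_i,\varphi_i\rangle$ and
\[
\kappa_i^{(k)}(t)=\langle A_i^{-1}\varphi_i,\phi^{(k)}(t\mid X_i)\rangle .
\]
Given the outcome, let $\ell_i(\theta)=\eta\,q_i(f_\theta)$.
\item In any other round, take a vector $a_i$ that violates \eqref{eq:regular}. Given the outcome, let $\ell_i(\theta)=I_i\{\frac12\langle\theta,a_i\rangle^2-\frac45\}$.
\item Set $Q_{i+1}=Q_i+\ell_i$.
\end{enumerate}
The functions $\ell_i$ need not be convex, so it is part of the result that $\theta_i$ exists.

\begin{theorem}\label{thm:linear}
For every sequence of observations, all the $A_i$ are positive definite. For any joint law of the subjects and any $\theta\in\mathcal H$, Algorithm 2 satisfies
\[
\E[\mathcal L_n]\le65H^2\Big\{3\,\E[\mathcal A_n(f_\theta)]+\lambda\|\theta\|^2+\Gamma_n(\lambda)\Big\}.
\]
If $\mathcal H=\R^p$, it uses $O(p^2J+J^2)$ operations per subject. In general, it can be run with a number of operations and of inner products between features that is polynomial in $n$ and $J$.
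\end{theorem}

\noindent{\bf Excess risk.} For i.i.d.\ data, both algorithms return $\bar F=n^{-1}\sum_{i\le n}\hat F_i$. For Algorithm 1 this is itself a convex combination of the dictionary.

\begin{corollary}\label{cor:risk}
Suppose that Assumptions \ref{as:ind} and \ref{as:risk} hold, and let $B>0$.
\begin{itemize}
\item[(i)] Algorithm 1 satisfies
\[
\E R(\bar F)-R^\star\le\frac1b\Big\{21H^2\inf_{\theta\in\text{\rm simplex}}d^2(f_\theta)+30H\sqrt{\frac{\log p}{n}}\Big\}.
\]
\item[(ii)] For $p$ predictors with components in $[-1,1]$, Algorithm 2 with $\lambda=p/B^2$ satisfies
\[
\E R(\bar F)-R^\star\le\frac{65H^2}{b}\Big\{3\inf_{\|\theta\|\le B}d^2(f_\theta)+\frac pn\Big(1+\log\Big(1+\frac{nB^2}{p}\Big)\Big)\Big\}.
\]
\item[(iii)] For features of norm at most $1$ in any $\mathcal H$, Algorithm 2 with $\lambda=\sqrt n/B$ satisfies
\[
\E R(\bar F)-R^\star\le\frac{65H^2}{b}\Big\{3\inf_{\|\theta\|\le B}d^2(f_\theta)+\frac{2B}{\sqrt n}\Big\}.
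\]
\end{itemize}
\end{corollary}

The simplex lies in the unit ball. Choosing between (i) and (ii) with $B=1$ therefore gives the rate $\min\{p\log(n)/n,\sqrt{\log(p)/n}\}$ for convex aggregation. Part (ii) gives $p\log(n)/n$ for linear aggregation whenever $B$ is polynomial in $n$. The law of the censorship enters only through $b$, which the algorithms need not know.

\section{Lower Bounds}\label{sec:lower}

Corollary \ref{cor:risk} differs from the uncensored theory in two ways. It contains a factor $1/b$, and its approximation error involves times before the horizon. The next result shows that neither feature can simply be dropped. It concerns the plain case and applies to every estimator, whatever its running time.

\begin{proposition}\label{prop:lower}
Fix $n\ge1$.
\begin{itemize}
\item[(i)] Let $U=2$, $b\in(0,1/2]$, $p\ge1$ and $K,\gamma\ge0$. Suppose that an estimator satisfies
\[
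\E R(\hat F)-R^\star\le K\min_{\theta\in\{0,1\}^p}d^2(f_\theta)+\gamma
\]
for every finite covariate space, every dictionary of $p$ predictors with values in $[0,1]$, and every law that fulfils Assumptions \ref{as:ind} and \ref{as:risk}. Then
\[
\gamma\ge\min\Big\{\frac18,\frac{p}{16bn}\Big\}\qquad\text{and}\qquad Kb+2\gamma\ge\frac1{16}.
\]
\item[(ii)] Let $U=3$ and $b=1/4$. Consider the laws, on finite covariate spaces, that fulfil both assumptions and for which $x\mapsto F(U\mid x)$ is constant, equal to $1/2$ or to $11/20$. The supremum of $\E R(\hat F)-R^\star$ over these laws is at least $1/1600$ for every estimator.
\end{itemize}
\end{proposition}

By (i), any bound with $\gamma\le1/32$ has $K\ge1/(32b)$. Hence, for $B=\sqrt p$, the approximation factor in Corollary \ref{cor:risk}(ii) is optimal up to a universal constant. When $p\le bn$, its remainder is optimal up to a logarithm. By (ii), $d^2(f)$ cannot be replaced by the excess Brier risk of $f$, with any multiplicative constant.

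\section{Conclusion}\label{sec:conc}

Convex, linear and kernel aggregation of survival and cumulative incidence curves can be carried out in polynomial time with no model of the censorship, essentially at the uncensored rates. The weights that make this possible are computed from the learner's uncertainty and are valid for every censoring time.

Several points are not settled here. The bounds hold in expectation, and their constants are large, especially with marks. We have not evaluated the algorithms numerically. We do not know whether the logarithm in Corollary \ref{cor:risk}(ii) can be removed efficiently, and we do not claim that the remainders in parts (i) and (iii) are optimal in $b$. Censorship driven by time-dependent covariates would require a different treatment.

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\noindent{\bf A single window.} Let $L^{(k)}_{s,t}$ denote the linear part of \eqref{eq:window}:
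\[
L^{(k)}_{s,t}(f)=\ind\{\tY\ge s\}\Big[f^{(k)}(\tY\wedge t)-f^{(k)}(s-)+\delta V^k\,\ind\{\tY\le t\}f^{(0)}(\tY-)\Big].
\]
Call the window \emph{active} if $\tY\ge s$, or equivalently if $s\le T$. An inactive window has zero residual. For an active window, $L^{(k)}_{s,t}$ is a signed mixture of mass at most $3$ of evaluations at times in $(0,T]$, and the constant term of the residual is at most $1$ in absolute value.

\begin{lemma}\label{lem:window}
Let $g$ be a curve, $\varsigma\in\R$, $\vartheta>0$ and $\psi=\varsigma g^{(k)}$. Suppose that the window $[s,t]$ is active, that $\psi\ge\vartheta$ on $[s,t]$, and that $\psi(s-)\le\vartheta$. Then
\[
\varsigma L^{(k)}_{s,t}(g)\ge\psi(\tY\wedge t)-\vartheta-\ind\{k=1\}\,|\varsigma|\sup_{t'<t}|g^{(0)}(t')|.
\]
\end{lemma}

\begin{proof}
The left side equals
\[
\psi(\tY\wedge t)-\psi(s-)+\varsigma\,\delta V^k\,\ind\{\tY\le t\}\,g^{(0)}(\tY-).
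\]
The claim is immediate if $k=1$ or if $\delta\,\ind\{\tY\le t\}=0$. Otherwise the last term is $\psi(\tY-)$, with $s\le\tY\le t$. If $s<\tY$, this term is at least $\vartheta>0$. If $s=\tY$, it cancels $-\psi(s-)$, and the left side equals $\psi(\tY\wedge t)$.
\end{proof}

\noindent{\bf Updates of a quadratic function.} Let $Q$ be a quadratic function on $\mathcal H$ whose Hessian $A$ is positive definite and differs from $\lambda\Id$ by an operator of finite rank. Let $\hat\theta$ be its minimizer, and define
\[
\Psi(Q)=\min Q+\tfrac12\log\det(A/\lambda).
\]
For an affine function $h$ with gradient $a$, put $\|h\|_Q^2=h(\hat\theta)^2+\langle a,A^{-1}a\rangle$. This defines a norm on affine functions.

\begin{lemma}\label{lem:quad}
Let $h,h_1,h_2$ be affine.
\begin{itemize}
\item[(i)] $\Psi(Q+h^2/2)\ge\Psi(Q)+\frac12\log(1+\|h\|_Q^2)$.
\item[(ii)] Let $\alpha,\beta$ be the gradients of $h_1,h_2$, and put $c=\langle\alpha,A^{-1}\beta\rangle$. Suppose that $h_1(\hat\theta)=0$ and $2c\ge\|h_1\|_Q^2\|h_2\|_Q^2$. Then $Q+h_1h_2$ has a positive definite Hessian, and $\Psi(Q+h_1h_2)\ge\Psi(Q)$.
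\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\mu=h(\hat\theta)$ and $\sigma^2=\langle a,A^{-1}a\rangle$. The minimum increases by $\mu^2/(2(1+\sigma^2))$, and the determinant is multiplied by $1+\sigma^2$. Apply $x\ge\log(1+x)$ with $x=\mu^2/(1+\sigma^2)$.

(ii) Put $\sigma_1^2=\langle\alpha,A^{-1}\alpha\rangle$, $\sigma_2^2=\langle\beta,A^{-1}\beta\rangle$ and $\mu=h_2(\hat\theta)$. The hypothesis reads $2c\ge\sigma_1^2(\sigma_2^2+\mu^2)$. The new Hessian is $A_+=A+\alpha\otimes\beta+\beta\otimes\alpha$. Apart from eigenvalues equal to $1$, the operator $A^{-1/2}A_+A^{-1/2}$ has eigenvalues $1+c\pm\sigma_1\sigma_2$. The larger is positive, and their product is
\begin{equation}\label{eq:Delta}
\Delta=(1+c)^2-\sigma_1^2\sigma_2^2\ge1+\sigma_1^2\mu^2 .
\end{equation}
So $A_+$ is positive definite, and the determinant is multiplied by $\Delta$.

Let $e=A_+^{-1}\alpha$. Taking inner products of $A_+e=\alpha$ with $A^{-1}\alpha$ and with $A^{-1}\beta$ gives
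\[
(1+c)\langle\alpha,e\rangle+\sigma_1^2\langle\beta,e\rangle=\sigma_1^2,\qquad
\sigma_2^2\langle\alpha,e\rangle+(1+c)\langle\beta,e\rangle=c .
\]
Hence $\langle\alpha,e\rangle=\sigma_1^2/\Delta$. At $\hat\theta$, the function $Q+h_1h_2$ has value $\min Q$ and gradient $\mu\alpha$. Its minimum is therefore $\min Q-\mu^2\sigma_1^2/(2\Delta)$. By \eqref{eq:Delta},
\[
2\{\Psi(Q+h_1h_2)-\Psi(Q)\}=\log\Delta-\frac{\mu^2\sigma_1^2}{\Delta}\ge\log\Delta-\frac{\Delta-1}{\Delta}\ge0 .\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:center}}

Condition on $\mathcal G_i$ and drop the index $i$, so that $C,s,t,k$ and the curve $F$ are fixed. If $C<s$, the residual is zero. Otherwise put $c=C\wedge t\ge s$. The residual equals
\[
\ind\{Y\ge s\}\big(F^{(k)}(Y\wedge c)-F^{(k)}(s-)\big)-V^k\,\ind\{s\le Y\le c\}\big(1-F^{(0)}(Y-)\big).
\]
The first term is $\int_{[s,c]}\ind\{Y\ge t'\}\,dF^{(k)}(t')$. By Fubini's theorem, its expectation is
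\[
\int_{[s,c]}\big(1-F^{(0)}(t'-)\big)\,dF^{(k)}(t').
\]
By the definition of $F^{(k)}$, the subtracted term has the same expectation. \qed

\section{Proof of Proposition \ref{prop:weights}}

If $v\le0$, take $r=0$ and $\omega=I$. All three properties are then clear. Suppose that $v>0$, and put $g=\kappa/v$, so that $g^{(1)}(U)=1$. Property (iii) becomes $L(g)\ge\omega^2/2$. All the times defined below are measurable, because a c\`adl\`ag function on $[0,U]$ is determined by its values at $U$ and at the rationals.

\medskip
\noindent\emph{The plain case.} For $a\in(0,1)$, let
\[
s_a=\inf\{s\in[0,U]:\ g\ge a\text{ on }[s,U]\}.
\]
This set contains $U$. By right-continuity, $g\ge a$ on $[s_a,U]$, and so $s_a>0$. By minimality, $g(s_a-)\le a$. With $w$ as in \eqref{eq:w}, we have $s_a\le t$ if and only if $w(t)\ge a$. Define
\[
r=\int_0^1\rho^{(0)}_{s_a,U}\,da,\qquad\omega=w(T).
\]
This is the residual \eqref{eq:plain}. Property (i) holds because $0\le w\le w(U)=1$. The window of level $a$ is active exactly when $a\le\omega$, which gives (ii) with $H=3$. If $\omega>0$, then $g(T)\ge\omega$, and Lemma \ref{lem:window} with $\varsigma=1$ and $\vartheta=a$ yields
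\[
L(g)\ge\int_0^\omega(g(T)-a)\,da\ge\int_0^\omega(\omega-a)\,da=\frac{\omega^2}2 .
\]
If $\omega=0$, then $L=0$. For a step function, $w$ is obtained in one backward pass.

\medskip
\noindent\emph{The general case.} Put $M(t)=\max\{g^{(1)}(t),16|g^{(0)}(t)|\}$. For $a\in(0,1)$, let $t_a=\inf\{t:M(t)\ge a\}$. Then $0<t_a\le U$ and $M(t_a)\ge a$. Let $(\varsigma_a,k_a)$ be the first pair in the list
\[
(1,1),\qquad(16,0),\qquad(-16,0)
\]
for which $\psi_a=\varsigma_ag^{(k_a)}$ satisfies $\psi_a(t_a)\ge a$. Let
\[
s_a=\inf\{s\in[0,t_a]:\ \psi_a\ge a/2\text{ on }[s,t_a]\}.
\]
As before, $s_a>0$, $\psi_a\ge a/2$ on $[s_a,t_a]$, and $\psi_a(s_a-)\le a/2$. Define
\[
r=4\int_0^1\varsigma_a\,\rho^{(k_a)}_{s_a,t_a}\,da,\qquad\omega=1\wedge\sup_{t\le T}M(t).
\]
Property (i) holds because $M\ge0$ and $M(U)\ge1$.

If level $a$ is active, then $s_a\le T$ and $M(s_a)\ge a/2$, so $a\le2\omega$. The mass of $L$ is thus at most $4\cdot16\cdot3\cdot2\omega=384\omega$, and $|y|\le128\omega$. This proves (ii).

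We have $|g^{(0)}|\le a/16$ on $[0,t_a)$. For every active level, Lemma \ref{lem:window} with $\vartheta=a/2$ therefore gives
\[
\varsigma_aL^{(k_a)}_{s_a,t_a}(g)\ge\psi_a(\tY\wedge t_a)-\frac a2-\frac a{16}\ge-\frac a{16}.
\]
If $a<\omega$, then $t_a\le T$. Such a level is active and has $\psi_a(\tY\wedge t_a)\ge a$, so its lower bound improves by $a/2$. Consequently
\[
L(g)\ge4\Big(\int_0^\omega\frac a2\,da-\int_0^{2\omega}\frac a{16}\,da\Big)=\frac{\omega^2}2 .
\]

For a step function, $(s_a,t_a,\varsigma_a,k_a)$ can change only when $a$ or $a/2$ crosses one of the $O(J)$ values taken by $g^{(1)}$ and $\pm16g^{(0)}$. On each of the resulting intervals of levels, it is found in $O(J)$ operations. \qed

\section{Proof of Proposition \ref{prop:decomp}}

Drop the index $i$ and the argument $f$ from $D,\varepsilon,\xi$ and $q$. By Proposition \ref{prop:weights}(ii), $|r(f)-r(F)|\le H\omega\varepsilon$. Hence
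\[
q\le\xi+H\omega|D|\varepsilon-\tfrac14\omega^2D^2\le\xi+2H^2\varepsilon^2-\tfrac18\omega^2D^2 .
\]
If $I=1$, then $\omega=1$ and $T=U$, so $|m-F^{(1)}(U)|\le|D|+\varepsilon$. Thus, in all cases,
\[
I\big(m-F^{(1)}(U)\big)^2\le\tfrac54\omega^2D^2+5\varepsilon^2\le10\xi-10q+(20H^2+5)\varepsilon^2 ,
\]
and $5\le H^2$. Finally, $D$ and the mixing measure of $r$ are bounded and $\mathcal G_i$-measurable. Lemma \ref{lem:center} and Fubini's theorem give $\E[\xi\mid\mathcal G_i]=0$. \qed

\section{Proof of Theorem \ref{thm:convex}}

Each $\Pi_i$ is symmetric, because the $q_i(j,l)$ are. By the choice of $m_i$, we have $\sum_{j,l}\Pi_i(j,l)D_i(f_j)=0$. With $v_i=\kappa_i^{(1)}(U_i)$, it follows that
\[
\sum_{j,l}\Pi_i(j,l)D_i(f_j)r_i(f_l)=L_i(\kappa_i),\qquad
\sum_{j,l}\Pi_i(j,l)D_i(f_j)D_i(f_l)=v_i .
\]
The number $v_i$ may be negative. In either case, Proposition \ref{prop:weights}(iii) gives
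\begin{equation}\label{eq:nonneg}
\sum_{j,l}\Pi_i(j,l)\,q_i(j,l)=L_i(\kappa_i)-\tfrac14\omega_i^2v_i\ge0 .
\end{equation}
Since $|D_i(f_j)|\le1$ and $|r_i(f_j)|\le4H/3$, we have $|q_i(j,l)|\le4H/3+1/4\le3H/2$.

Hoeffding's lemma states that $\E e^{-\eta Z}\le\exp(-\eta\E Z+\eta^2z^2/2)$ whenever $|Z|\le z$. Together with \eqref{eq:nonneg}, it shows that
\[
\sum_{j,l}\Pi_i(j,l)e^{-\eta q_i(j,l)}\le\exp(9\eta^2H^2/8).
\]
The product of the left sides over $i\le n$ equals $p^{-2}\sum_{j,l}\exp(-\eta\sum_iq_i(j,l))$. So, for every pair $(j,l)$,
\[
-\sum_{i=1}^nq_i(j,l)\le\frac{2\log p}{\eta}+\frac98\eta H^2n=3H\sqrt{n\log p}.
\]
The maps $D_i$ and $r_i$ are affine. For $\theta$ in the simplex, we therefore have $q_i(f_\theta)=\sum_{j,l}\theta_j\theta_lq_i(j,l)$, and the same bound holds for $-\sum_iq_i(f_\theta)$. Sum Proposition \ref{prop:decomp} over $i$ and take expectations.

Computing $\kappa_i$ takes $O(p^2+pJ)$ operations and finding the windows takes $O(J^2)$. The $p$ residuals take $O(pJ)$, and the update takes $O(p^2)$. \qed

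\section{Proof of Theorem \ref{thm:linear}}

By right-continuity, \eqref{eq:regular} need only be checked at $U_i$ and at rational times, so $a_i$ can be chosen measurably. In a regular round, \eqref{eq:regular} also holds for the left limits of the features.

\medskip
\noindent\emph{Step 1: the potential does not decrease.} We have $\Psi(Q_1)=0$. Suppose that $A_i$ is positive definite. We show that $A_{i+1}$ is too, and that $\Psi(Q_{i+1})\ge\Psi(Q_i)$.

Suppose first that the round is not regular. If $I_i=0$, nothing changes. If $I_i=1$, the Hessian increases, and Lemma \ref{lem:quad}(i) shows that $\Psi$ increases by at least $\frac12\log5-\frac45>0$.

Now let the round be regular, and drop the index $i$. If $\omega=0$, then $r=0$ and $\ell=0$. Otherwise, regard $D$ and $r$ as affine functions of $\theta$:
\[
D=\langle\theta-\theta_i,\varphi\rangle,\qquad r=\langle\theta,z\rangle-y .
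\]
Here $z$ is the signed mixture of features and of their left limits given by Proposition \ref{prop:weights}(ii). By the definition of $\kappa$,
\[
v=\langle\varphi,A^{-1}\varphi\rangle=\|D\|_Q^2\in[0,4],\qquad L(\kappa)=\langle\varphi,A^{-1}z\rangle .
\]
Write $\ell=h_1h_2$, with $h_1=\omega D$ and $h_2=\eta(r/\omega-\omega D/4)$. Then $h_1(\theta_i)=0$ and $\|h_1\|_Q^2=\omega^2v$. By \eqref{eq:regular}, each evaluation that occurs in $r$ has $\|\cdot\|_Q$-norm at most $2$. The triangle inequality gives
\[
\|h_2\|_Q\le\eta\Big(2H+\frac H3+\frac12\Big)\le\frac52\eta H,
\qquad\text{so that}\qquad\|h_2\|_Q^2\le\frac{25}{52}\eta\le\frac\eta2 .
\]
By Proposition \ref{prop:weights}(iii), the cross term of Lemma \ref{lem:quad}(ii) satisfies
\[
2c=2\eta\Big(L(\kappa)-\frac14\omega^2v\Big)\ge\frac\eta2\,\omega^2v\ge\|h_1\|_Q^2\|h_2\|_Q^2 .
\]
That lemma completes the induction.

\medskip
\noindent\emph{Step 2: the determinant.} In a regular round,
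\[
A_{i+1}-A_i=\eta\Big(\varphi\otimes z+z\otimes\varphi-\frac{\omega^2}2\varphi\otimes\varphi\Big)
\preceq\eta\Big(H\,\varphi\otimes\varphi+\frac1H\,z\otimes z\Big).
\]
Write $z=\int a\,\nu(da)$, where $\nu$ has mass at most $H$. The Cauchy--Schwarz inequality gives $z\otimes z\preceq H\int a\otimes a\,|\nu|(da)$. Thus $A_{i+1}-A_i\preceq\int a\otimes a\,\pi_i(da)$, where $\pi_i$ is a positive measure of mass at most $2\eta H\le1$ on the closure of the feature set.

In the other rounds the same bound holds, with $\pi_i$ the point mass at $a_i$. Since $0$ is a feature vector, each $\pi_i$ can be completed to a probability measure. Summing over $i$ and using the monotonicity of the determinant, we get $\log\det(A_{n+1}/\lambda)\le\Gamma_n(\lambda)$.

By Step 1, $\min Q_{n+1}\ge-\Gamma_n(\lambda)/2$. Hence, for every $\theta\in\mathcal H$,
\begin{equation}\label{eq:cert}
-\sum_{i=1}^n\ell_i(\theta)\le\frac12\big(\lambda\|\theta\|^2+\Gamma_n(\lambda)\big).
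\end{equation}

\noindent\emph{Step 3: the prediction error.} Fix $\theta$ and write $\varepsilon_i=\varepsilon_i(f_\theta)$. Let $\xi_i=\xi_i(f_\theta)$ in regular rounds and $\xi_i=0$ otherwise. Regularity is a $\mathcal G_i$-measurable event on which $|m_i|\le2$, so $\E\xi_i=0$. We claim that in every round
\begin{equation}\label{eq:round}
I_i\big(\hat F_i(U_i\mid X_i)-F_i^{(1)}(U_i)\big)^2\le195H^2\varepsilon_i^2-130H^2\ell_i(\theta)+10\xi_i .
\end{equation}
In a regular round this follows from Proposition \ref{prop:decomp}, because $10q_i(f_\theta)=130H^2\ell_i(\theta)$ and clipping cannot increase the error.

In any other round with $I_i=0$, both the left side and $\ell_i$ vanish. If $I_i=1$, then $T_i=U_i$, so $|\langle\theta,a_i\rangle|\le1+\varepsilon_i$ and
\[
\ell_i(\theta)\le\frac12(1+\varepsilon_i)^2-\frac45\le\frac32\varepsilon_i^2-\frac1{20}.
\]
The right side of \eqref{eq:round} is then at least $130H^2/20$, while the left side is at most $1$.

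Sum \eqref{eq:round} over $i$, apply \eqref{eq:cert} and take expectations. This gives the stated bound.

\medskip
\noindent\emph{Step 4: running time.} In $\R^p$, checking \eqref{eq:regular} takes $O(p^2J)$ operations. Computing $\kappa_i$, the windows and $z$ takes $O(p^2+pJ+J^2)$. The Hessian changes by a matrix of rank at most two, so the Woodbury formula updates $A_i^{-1}$, and then $\theta_i$, in $O(p^2)$ operations.

In a general $\mathcal H$, the vector $\theta_i$ and the range of $A_i-\lambda\Id$ lie in the span of the $O(nJ)$ features met so far. All computations take place in that span and need only the Gram matrix of those features. \qed

\section{Proof of Corollary \ref{cor:risk}}

Under Assumption \ref{as:ind}, we have $F_i=F(\cdot\mid X_i)$ and $\E\mathcal A_n(f)\le n\,d^2(f)$. Moreover,
\[
R(h)-R^\star=\E\big[(h(U\mid X)-F^{(1)}(U\mid X))^2\big].
\]
The forecast $\hat F_i$ is independent of subject $i$. Assumption \ref{as:risk} and the convexity of $R$ therefore give
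\[
\E\mathcal L_n\ge b\sum_{i=1}^n\big(\E R(\hat F_i)-R^\star\big)\ge bn\big(\E R(\bar F)-R^\star\big).
\]
Part (i) now follows from Theorem \ref{thm:convex}.

In (ii), the features have squared norm at most $p$. The arithmetic--geometric mean inequality gives $\Gamma_n(\lambda)\le p\log(1+n/\lambda)$. In (iii), the inequality $\log(1+x)\le x$ gives $\Gamma_n(\lambda)\le n/\lambda$. Substitute these bounds and the stated values of $\lambda$ in Theorem \ref{thm:linear}. \qed

\section{Proof of Proposition \ref{prop:lower}}

\noindent\emph{The first inequality in (i).} Let $X\in\{0,\ldots,p\}$, with $\Pp\{X=j\}=\alpha:=\min\{1/p,1/(2bn)\}$ for $j\ge1$. Let $f_j(t\mid x)=\ind\{x=j,\ t\ge2\}$. Draw $\theta$ uniformly from $\{0,1\}^p$. Set $Y=2$ if $X\ge1$ and $\theta_X=1$, and $Y=3$ otherwise. Independently, let $C=3$ with probability $b$ and $C=1$ otherwise. Both assumptions hold, and $d(f_\theta)=0$.

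With probability $(1-\alpha b)^n\ge1/2$, no subject has $X=j$ and $C=3$. On that event the data are independent of $\theta_j=F(2\mid j)$, so the mean squared error at $j$ is at least $1/4$. Hence $\gamma\ge p\alpha/8$.

\medskip
The other two claims use hidden types, in the manner of \citet{RR97}. Let $X$ be uniform on $\{1,\ldots,N\}$, and attach i.i.d.\ types to these $N$ points. The type determines the law of $(Y,C)$ at the point. As $N\to\infty$, the $n$ training covariates and a test covariate are distinct with probability tending to one. On that event, after averaging over the types, the outcomes $(\tY_i,\delta_i)$ are i.i.d.\ from the mixture law. They are also independent of the covariates and of the type of the test point.

\medskip
\noindent\emph{The second inequality in (i).} With probability $b$, a point has the type $(Y,C)=(2,3)$. Otherwise it has $Y=3$, with $C=3$ with probability $b$ and $C=1$ with probability $1-b$. The mixture gives the outcomes $(2,1)$, $(3,1)$ and $(1,0)$ the probabilities $b$, $b(1-b)$ and $(1-b)^2$. The average of $d^2(0)$ over the types is $b$. The average excess risk is therefore at most $Kb+\gamma$.

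The same outcome law arises when $X,Y,C$ are independent, $Y\in\{2,3\}$ and $C\in\{1,3\}$, with
\[
\Pp\{Y=2\}=h':=\frac1{2-b},\qquad\Pp\{C=3\}=b(2-b).
\]
In both experiments, take $f_1(t\mid x)=h'\,\ind\{t\ge2\}$ and let the other predictors be zero. In the second experiment $d(f_1)=0$, so the excess risk is at most $\gamma$.

Both assumptions hold in both experiments. On the event that the covariates are distinct, a prediction $h$ at the test point has conditional errors in the two experiments that sum to at least
\[
(1-b)h^2+(h-h')^2\ge\frac{h'^2}4\ge\frac1{16}.
\]
Letting $N\to\infty$ gives $Kb+2\gamma\ge1/16$.

\medskip
\noindent\emph{Part (ii).} Use two equally likely types. In the first, $Y$ is uniform on $\{1,4\}$, and $C$ is independent and uniform on $\{2,4\}$. In the second, $Y$ is uniform on $\{3,4\}$ and $C=4$. Both types have $F(3\mid x)=1/2$ and $\Pp\{\tY\ge3\mid X=x\}\ge1/4$. The mixture gives the outcomes $(1,1),(2,0),(3,1),(4,1)$ the probabilities $1/4,1/8,1/4,3/8$.

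The same outcome law arises when $X,Y,C$ are independent, $Y$ takes the values $1,3,4$ with probabilities $1/4,3/10,9/20$, and $C$ takes the values $2,4$ with probabilities $1/6,5/6$. Here $F(3\mid x)=11/20$ and $\Pp\{\tY\ge3\}=5/8$. For every $h$,
\[
\Big(h-\frac12\Big)^2+\Big(h-\frac{11}{20}\Big)^2\ge\frac1{800}.
\]
Letting $N\to\infty$ shows that the worst-case excess risk is at least $1/1600$. \qed

\end{document}
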